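# The Limits of Randomization Among Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Switching at random among accurate classifiers protects a defender only insofar as the classifiers make different mistakes. We determine how different the mistakes of linear classifiers in $\mathbb R^d$ can be. Consider an attacker who draws inputs from the data distribution until one is misclassified in $t$ independent probes, and then attacks with it. If the defender's error is within a factor $\alpha$ of the best linear error, assumed positive, this attack succeeds with probability at least $\alpha^{-1/t}(d+1)^{-1-1/t}$. Our main result is that, for all large $d$ and all $t$ and $\alpha$, some data distribution admits a uniform randomization attaining this bound up to an absolute constant. In particular, there can be order $d^2$ exactly optimal linear classifiers that share on average an $O(1/d^2)$ fraction of their mistakes, although at most $d+1$ can have disjoint mistakes. The same example shows that the worst-case ratio between the errors of linear and unrestricted reverse engineering is $2-\Theta(1/d^2)$. Finally, we show that the "uniform or deterministic" rule of Vorobeychik and Li, optimal for two classifiers in their baseline model, guarantees exactly half of the optimal gain in the worst case when there are many.

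**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning

**Keywords**

Adversarial classification, randomization, Helly's theorem

## 1. INTRODUCTION

An input that slips past a deterministic spam or malware filter once will do so every time. A natural remedy is to keep several classifiers and pick one at random for each input [3, 6]. Vorobeychik and Li [14] analyzed this defense when each classifier is a best fit to the data within its hypothesis class. They showed that such a scheme can be reverse engineered with error at most twice the largest classification error. For two classifiers, they found that the optimal policy is typically either uniform or deterministic. They also pointed to a basic tension: accurate classifiers resemble one another, so an attack on one tends to work on the others. Later studies of randomized ensembles have concentrated on attackers who perturb inputs within a small ball [13, 7].

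We ask how strong this tension is for linear classifiers when the defender may use any number of them. Helly's theorem suggests an answer. Unless some linear classifier is perfect, some input fools at least a $1/(d+1)$ fraction of any mixture, and a simplex with $d+1$ classifiers meets this bound. This argument is standard. It underlies center point methods for aggregating classifiers [9] and the projection step of Bousquet et al. [4]. It implies that the probability of two random classifiers erring together, known as the tandem loss [12], is at least $(d+1)^{-2}$ times the best linear error. A similar quadratic factor appears in the analysis of Radon points [5]. The simplex, however, achieves only $(d+1)^{-1}$, and we know of no published example that closes the gap.

We show that the simplex is far from the best case for the defender, even if every classifier must be exactly optimal. Against an attacker who screens natural inputs with $t$ probes, the smallest achievable success probability is $\Theta(d^{-1-1/t})$. Attaining it takes order $d^{1+1/t}$ classifiers, and uniform randomization among them suffices. Giving up a factor $\alpha$ in accuracy buys a further factor $\Theta(\alpha^{1/t})$. The construction borrows tools from sparse recovery: expander hashing [2], a test for isolated items based on three moments [8], and sparsity budgets that shrink geometrically [10].

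We then return to two results of [14]. For linear classifiers, the factor 2 in their reverse engineering bound improves to $2-2/(d^2+1)$, and our example shows that the order of this improvement is best possible. Their characterization of optimal randomization extends to many classifiers as a factor 2 approximation, and as nothing better.

## 2. HOW DIFFERENT CAN BEST FITS BE?

### 2.1 Randomized Linear Classification

Inputs $x\in\mathbb R^d$ are drawn from a distribution $P$, and $\bar h(x)$ is the true label, benign or malicious. For $w\in\mathbb R^d$, the *linear classifier* $h_w$ declares $x$ benign if $\langle w,x\rangle>0$ and malicious otherwise. Let $\mathcal H$ be the class of these classifiers, and let
$$e_{\mathcal H}=\inf_{h\in\mathcal H}\Pr_{x\sim P}\{h(x)\ne\bar h(x)\}.$$

A *scheme* consists of classifiers $h_1,\dots,h_n\in\mathcal H$ and a probability vector $\vec p$. Each submitted input is classified by a fresh draw from $\vec p$. We write $\epsilon_i$ for the error of $h_i$ and $\Delta_{ij}=\Pr\{h_i(x)\neq h_j(x)\}$. Define
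$$q(x)=\sum_i p_i\mathbf 1\{h_i(x)\ne\bar h(x)\},\qquad m_s=\mathbb E_{x\sim P}[q(x)^s].$$
Thus $m_s$ is the probability that $s$ independently drawn classifiers all err on the same input. The defender's baseline error is $\Sigma_D(\vec p)=m_1$.

**Definition 2.1.** *A scheme is* $\alpha$-accurate *if $e_{\mathcal H}>0$ and $\Sigma_D(\vec p)\le\alpha e_{\mathcal H}$.*

A 1-accurate scheme therefore uses only best fits. We first record the standard argument that some mistakes must be widely shared.

**Lemma 2.1.** *For every scheme, $e_{\mathcal H}\le\Pr\{q(x)\ge 1/(d+1)\}$.*

*Proof.* Let $G=\{x:q(x)<1/(d+1)\}$. By the union bound, any $d+1$ points of $G$ are all classified correctly by some $h_i$. The vectors $w$ that classify a given point correctly form a convex set. By Helly's theorem, every finite subset of $G$ is therefore classified correctly by some member of $\mathcal H$. Since $\mathcal H$ has finite VC dimension, uniform convergence [1] gives $\inf_{h\in\mathcal H}\Pr\{x\in G,\ h(x)\ne\bar h(x)\}=0$. □

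In particular, if $e_{\mathcal H}>0$, at most $d+1$ linear classifiers can have disjoint mistakes. The *simplex example* has that many. Let $P$ be uniform on the basis vectors $e_1,\dots,e_d$, which are malicious, and their sum, which is benign. No linear classifier is correct on all of these inputs, and each input is the only mistake of some classifier.

### 2.2 Many Best Fits with Nearly Disjoint Mistakes

If $n$ classifiers of error $\epsilon$ had disjoint mistakes, the uniform scheme would have $m_s=\epsilon n^{1-s}$. Our main result is that far more than $d+1$ best fits can imitate this behavior.

**Theorem 2.2.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $d$ and all integers $t\ge1$. There are a finitely supported $P$, labels $\bar h$, and classifiers $h_1,\dots,h_n\in\mathcal H$, with $c_0d^{1+1/t}\le n\le d^{1+1/t}$, such that:*

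1. *Each $h_i$ has error $\epsilon=e_{\mathcal H}>0$, and all its mistakes are false negatives. Every other member of $\mathcal H$ has error at least $6\epsilon/5$.*
2. *Under the uniform scheme, $m_t\ge\frac45\epsilon n^{1-t}$ and $m_{t+1}\le22\epsilon n^{-t}$.*
3. *Under the uniform scheme, $q\le1/12$ on the support of $P$, and $\mathbb E[q\,\mathbf 1\{h_i\ne\bar h\}]=m_2$ for every $i$.*

All proofs omitted from the text appear in the appendix. Giving many classifiers private mistakes is easy. The difficulty is to keep them optimal, since a positive combination of their weight vectors can cancel those mistakes.

We place the classifiers at the leaves of $\Theta(d)$ binary trees. Each node carries inputs that are misclassified exactly by the leaves below it. Hashing ensures that a combination cannot cancel most of its mistakes at a level where it touches few nodes. If it touches few leaves, it inherits most of their private mistakes. If it touches many, then at some level it touches few enough nodes for hashing to work, but enough that light inputs add up to a large error. The shared mistakes can therefore be very light.

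## 3. TARGETED ATTACKS

In a targeted attack, the attacker submits one input in the hope that it is misclassified. In [14], an attack on $h_i$ carries over to $h_j$ with probability $1-\Delta_{ij}$, where disagreement is measured under $P$. We measure it instead on the inputs that the attacker actually selects.

**Definition 3.1.** *The* $t$-probe attack *draws $x\sim P$ and submits it $t$ times, repeating until some $x$ is misclassified every time. It then attacks with that $x$.*

The attack succeeds with probability
$$\tau_t=\frac{m_{t+1}}{m_t}.$$
For best fits, $\tau_1$ is the chance that a random mistake of one randomly drawn classifier also fools another. By the Cauchy–Schwarz inequality, $m_1\le\tau_1\le\tau_2\le\cdots$.

### 3.1 The Best Achievable Protection

**Theorem 3.1.** *Let $t\ge1$ be an integer and let $\alpha\ge1$. Every $\alpha$-accurate scheme has*
$$\tau_t\ge\alpha^{-1/t}(d+1)^{-1-1/t}.$$
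*Conversely, there are absolute constants $C,d_0$ such that for every $d\ge d_0$, some labeled distribution on $\mathbb R^d$ admits a uniform $\alpha$-accurate scheme with*
$$\tau_t\le C\alpha^{-1/t}d^{-1-1/t}.$$

The simplex example has $\tau_t=1/(d+1)$ for all $t$. Against one probe, the defender can thus do better by a factor of order $d$ with no loss of accuracy. Doing so requires as many classifiers as Theorem 2.2 uses, up to a constant factor.

**Proposition 3.2.** *A 1-accurate scheme with $n$ classifiers has $\tau_t\ge\sum_ip_i^2\ge1/n$.*

*Proof.* We have $m_1=e_{\mathcal H}$ and $m_2\ge\sum_ip_i^2\epsilon_i\ge e_{\mathcal H}\sum_i p_i^2$, and $\tau_t\ge m_2/m_1$. □

### 3.2 Examples with Non-Negligible Error

The distribution in Theorem 2.2 places mass on a possibly enormous number of inputs that every $h_i$ classifies correctly, so $\epsilon$ may be tiny. One might suspect that the phenomenon depends on this. Since $e_{\mathcal H}\le m_1\le\tau_t$, the error can never exceed the attacker's success probability. A second construction comes within logarithmic factors of that limit, at a constant cost in accuracy.

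**Theorem 3.3.** *For all sufficiently large $d$ and all integers $t\ge1$, there are a labeled distribution on $O(d^{1+1/t}\log^3d)$ points of $\mathbb R^d$ and a uniform 6-accurate scheme with*
$$\tau_t=O(d^{-1-1/t}\log^{12}d),\qquad e_{\mathcal H}=\Omega(d^{-1-1/t}/\log^3d).$$
*The implied constants are absolute.*

### 3.3 Discussion

Theorem 3.1 quantifies the tradeoff between accuracy and exploitability discussed in [14]. Against a single probe, the best achievable success probability is inversely proportional to $\alpha$. Both this benefit and that of a large pool of classifiers fade with further probes, and vanish once $t$ reaches $\log(\alpha d)$.

The two halves of the theorem differ in scope. The attacker's guarantee holds for every distribution with $e_{\mathcal H}>0$. The defender's guarantee holds for specially constructed distributions, and does not cover attackers who craft their own inputs. Its role is to show that the attacker's guarantee cannot be improved.

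## 4. REVERSE ENGINEERING

Following [14], let $\Sigma_A(\vec p)$ be the infimum over $h\in\mathcal H$ of the probability that $h$ disagrees with the scheme's answer on $x\sim P$. Let $\Sigma_B(\vec p)$ be the same infimum over all functions $h$. It is attained by the weighted majority vote, and $\Sigma_B(\vec p)\le\Sigma_D(\vec p)$.

With two classifiers, $\Sigma_A=\Sigma_B=\Delta_{12}\min\{p_1,p_2\}$ [14, Proposition 2.4]. In general, copying a random member of the scheme gives the familiar bound $\Sigma_A\le2\Sigma_B$ (cf. [11]). This implies the bound $\Sigma_A\le2\max_i\epsilon_i$ of [14, Corollary 2.3]. We now determine how much linearity improves the constant.

**Theorem 4.1.** *For every scheme of linear classifiers in $\mathbb R^d$,*
$$\Sigma_A(\vec p)\le\Big(2-\frac2{d^2+1}\Big)\Sigma_B(\vec p).$$
*Conversely, for all sufficiently large $d$, some labeled distribution admits a uniform scheme of best fits with*
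$$\Sigma_B(\vec p)=e_{\mathcal H}>0,\qquad \Sigma_A(\vec p)\ge\Big(2-\frac{C}{d^2}\Big)e_{\mathcal H},$$
*where $C$ is an absolute constant.*

Both statements concern the best linear fit, regardless of the cost of computing it. The simplex example gives only the ratio $2-2/(d+1)$.

## 5. THE BASELINE MODEL WITH MANY CLASSIFIERS

In the baseline model of [14], the defender maximizes $\beta\Sigma_A(\vec p)-(1-\beta)\Sigma_D(\vec p)$ for a given $\beta\in[0,1]$. With two classifiers, either a fair coin or the more accurate classifier alone is optimal [14, Theorem 3.1].

Now let $h_0,\dots,h_n$ be arbitrary linear classifiers, of which $h_0$ is the most accurate. The *gain* of $\vec p$ is its advantage over using $h_0$ alone:
$$G(\vec p)=\beta\Sigma_A(\vec p)-(1-\beta)(\Sigma_D(\vec p)-\epsilon_0).$$

**Theorem 5.1.** *If the optimal gain is positive, a fair coin between $h_0$ and one other classifier achieves at least half of it. For every $k$, there is an instance, in a dimension depending on $k$, in which the optimal gain is positive and the following schemes achieve at most half of it:*

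1. *every scheme that is uniform on its support, whatever the size of that support;*
2. *every scheme that uses at most $k$ classifiers, whatever its probabilities.*

The two-classifier criterion thus still decides *whether* to randomize. It no longer says *how*. In the worst case, neither larger uniform mixtures nor tuned mixtures of bounded size improve on a single coin flip.

## 6. CONCLUSION

We determined, up to absolute constants, the most protection that randomization among accurate linear classifiers can offer against a probing attack. We also determined how far two results of Vorobeychik and Li extend beyond a pair of classifiers. Optimal linear classifiers can be far more diverse than the simplex suggests, and up to order $d^2$ of them can be useful. It remains open whether the logarithmic factors in Theorem 3.3 are necessary, and how much of this diversity is available on natural data.

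## APPENDIX

We describe distributions by assigning weights to finitely many inputs and dividing by the total weight $Z$. The *cost* of a classifier is the total weight of its mistakes.

## A. PROOF OF THEOREM 2.2

Let $b=\lfloor d/60000\rfloor$, and assume $b\ge4096$. Let $J\ge0$ be the largest integer with $2^{Jt}\le b$. Take $b$ complete binary trees of depth $J$. Level $j$ has $N_j=2^jb$ nodes, which we identify with distinct integers. The number of leaves is $n=N_J$, so $b^{1+1/t}/2<n\le b^{1+1/t}$, as required. A leaf counts as one of its own ancestors.

Set
$$k_j=2^{-j/2}b,\qquad c_j=32j,\qquad b_j=\lceil64k_j\rceil.$$
Since $k_j\ge\sqrt b$ for $j\le J$, we have $b_j\le65k_j$.

**Lemma A.1.** *For $1\le j\le J$, there are $c_j$ maps $\varphi$ from level $j$ to $\{1,\dots,b_j\}$ with the following property. For every set $S$ of at most $k_j$ nodes of level $j$, at least $\frac34c_j|S|$ pairs $(v,\varphi)$ with $v\in S$ are* isolated*, meaning that $\varphi(v)\notin\varphi(S\setminus\{v\})$.*

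*Proof.* Choose all values independently and uniformly. Fix $S$ of size $s$ and reveal its $32js$ values in order. Each repeats an earlier value of the same map with conditional probability at most $s/b_j$. The number of non-isolated pairs is at most twice the number of repeats. Failure for $S$ thus requires at least $4js$ repeats, which has probability at most
$$\binom{32js}{4js}\Big(\frac s{b_j}\Big)^{4js}\le\Big(\frac{8es}{b_j}\Big)^{4js}\le\Big(\frac s{2k_j}\Big)^{4js}.$$
There are at most $(eN_j/s)^s=(e2^{3j/2}k_j/s)^s$ such sets. Since $s\le k_j$, the product of these bounds is at most $(e2^{-5j/2})^s<2^{-s}$. The sum over $s\ge1$ is less than 1. □

**Coordinates.** Use one coordinate for each root. For each level $j\ge1$, each of its maps $\varphi$, and each of the $b_j$ possible values, use a *cell* of three coordinates. The total is at most
$$b+3\cdot32\cdot65\,b\sum_{j\ge1}j2^{-j/2}\le60000\,b\le d.$$
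We pad all vectors with zeros to reach dimension $d$.

**Classifiers.** For a leaf $i$, define $a_i$ as follows. It has a 1 in the coordinate of its root. For each ancestor $v$ of $i$ at a level $j\ge1$ and each map $\varphi$ of that level, it has $(1,v,v^2)$ in the cell $(j,\varphi,\varphi(v))$. Its other entries are zero. Let $h_i=h_{a_i}$.

**Inputs.** Let $W_J=1$, and let $W_j=6/k_j$ for $j<J$. There are four kinds of input.

- Each root $u$ carries the malicious input $e_u$, of weight $W_0$.
- Each node $v$ at level $j\ge1$ carries a malicious input $x_{v,\varphi}$ for each map $\varphi$, of weight $W_j/c_j$. It equals $(1-2v^2,\,4v,\,-2)$ in the cell $(j,\varphi,\varphi(v))$ and is zero elsewhere.
- The input $x_+=\sum_ue_u$, summed over the roots, is benign and has weight 2.
- By the Minkowski–Weyl theorem, the cone generated by the $a_i$ equals $\{w:\langle w,g\rangle\le0\text{ for all }g\in\Gamma\}$ for a finite set $\Gamma\subset\mathbb R^d$. Each $g\in\Gamma$ is a malicious input of weight 2.

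The inner product of $(1,u,u^2)$ with $(1-2v^2,4v,-2)$ is $1-2(u-v)^2$. This equals 1 if $u=v$ and is negative otherwise. Hence $h_i$ errs exactly on the inputs carried by the ancestors of $i$. Its cost is
$$A=1+\sum_{j<J}\frac{6\cdot2^{j/2}}b\le1+\frac{15}{\sqrt b}\le\frac54.$$

**Lemma A.2.** *If $w$ is not a positive multiple of some $a_i$, then $h_w$ has cost at least $3/2$.*

*Proof.* We may assume that $h_w$ is correct on $\Gamma$ and on $x_+$. Then $w=\sum_i\lambda_ia_i$ with all $\lambda_i\ge0$, and $w\neq 0$. By hypothesis, at least two coefficients are positive.

Let $S_j$ be the set of level-$j$ ancestors of the leaves with $\lambda_i>0$. Since $|S_0|\le b=k_0$, there is a largest $j$ with $|S_j|\le k_j$.

If $j=0$, then $h_w$ errs on $e_u$ for every $u\in S_0$. If $j\ge1$ and $(v,\varphi)$ is isolated for $S_j$, then
$$\langle w,x_{v,\varphi}\rangle=\sum_{i\text{ below }v}\lambda_i>0,$$
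so $h_w$ errs on $x_{v,\varphi}$. In either case the cost is at least $\frac34|S_j|W_j$.

If $j=J$, this is at least $3/2$ because $|S_J|\ge2$. If $j<J$, then
$$|S_j|\ge\frac{|S_{j+1}|}2>\frac{k_{j+1}}2=\frac{k_j}{2\sqrt2},$$
and the cost exceeds $\frac34\cdot\frac6{2\sqrt2}>\frac32$. □

Part 1 of the theorem follows, with $\epsilon=A/Z$.

Under the uniform scheme, $q=1/N_j\le1/12$ on the inputs carried by level $j$, and $q=0$ on $x_+$ and $\Gamma$. The inputs of level $j$ have total weight $N_jW_j$, so
$$Zm_s=\sum_{j=0}^JW_jN_j^{1-s}.$$
The last term gives $Zm_t\ge n^{1-t}$. Since $2^{Jt}\le b$,
$$Zm_{t+1}=n^{-t}\Big(1+\sum_{j<J}\frac{6\cdot2^{j/2}}b\,2^{(J-j)t}\Big)\le n^{-t}\Big(1+6\sum_{j\ge0}2^{-j/2}\Big)\le22n^{-t}.$$
As $\frac45\epsilon\le1/Z\le\epsilon$, part 2 follows. Finally, $Z\,\mathbb E[q\,\mathbf 1\{h_i\ne\bar h\}]=\sum_jW_j/N_j=Zm_2$ for every $i$, which completes part 3. □

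## B. PROOF OF THEOREM 3.1

Lemma 2.1 gives $m_{t+1}\ge e_{\mathcal H}(d+1)^{-(t+1)}$. Therefore
$$\tau_t^{\,t}\ge\tau_1\tau_2\cdots\tau_t=\frac{m_{t+1}}{m_1}\ge\frac1{\alpha(d+1)^{t+1}}.$$

For the converse, the scheme of Theorem 2.2 is 1-accurate and has $\tau_t\le28/n$. This suffices when $\alpha<2$.

Let $\alpha\ge2$. Apply Theorem 2.2 in dimension $d-3$, treat its probabilities as weights, and append three zero coordinates to its inputs. Make $\lfloor\alpha^{1/t}\rfloor$ copies of each classifier, and number all the copies $1,\dots,N$. Append $(1,u,u^2)$ to the weight vector of copy $u$. For each $u$, add a malicious input of weight $(\alpha-1)\epsilon$ that equals $(1-2u^2,4u,-2)$ on the new coordinates and is zero elsewhere. Only copy $u$ errs on this input.

Each copy has cost $\alpha\epsilon$, while every linear classifier has cost at least $\epsilon$ on the old inputs. The uniform scheme is thus $\alpha$-accurate. The function $q$ is unchanged on the old inputs, and $n^{-t}\le\alpha N^{-t}$. Consequently,
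$$\tau_t\le\frac{22\epsilon n^{-t}+(\alpha-1)\epsilon N^{-t}}{(\alpha-1)\epsilon N^{1-t}}\le\frac{45}N.$$
The result follows from $N\ge\alpha^{1/t}n/2$. □

## C. PROOF OF THEOREM 3.3

We replace the set $\Gamma$ of Appendix A by a short list of local inequalities.

Let $c=\lceil5\log_2b\rceil$, with $b$ the largest integer for which $2c^2b\le d$. Thus $b=\Theta(d/\log^2d)$, and we may assume that $c$ is large. Let $J$ be the largest integer with $2^{Jt}\le b/c^8$, so that $J+1\le c$. Use $b$ complete binary trees of depth $J$, with $N_j=2^jb$ and $n=N_J$. Then $n\le d^{1+1/t}$ and $n=\Omega(d^{1+1/t}/\log^{12}d)$. In this appendix, set
$$k_j=\frac b{2^jc^5},\qquad\gamma=\frac5c.$$

The cells of level $j$ are now the triples $(j,s,B)$ with $1\le s\le c$ and $1\le B\le b$. For each $s$, a node $v$ of level $j$ *owns* one cell $v[s]$ of the form $(j,s,\cdot)$.

Given sets $T$ and $T'$ of cells at levels $j$ and $j+1$, and a node $v$ of level $j$, define
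$$f(v)=|\{s:v[s]\in T\}|,\qquad g(v)=|\{(v',s):v'\text{ is a child of }v,\ v'[s]\in T'\}|.$$
For $j=J$ we take $T'=\emptyset$.

**Lemma C.1.** *Ownership can be assigned so that, for all $j,T,T'$ with $u=|T|+|T'|\le k_j$,*
$$\sum_v\big(f(v)+g(v)-2+\gamma\big)_+\le\tfrac32u.\tag{1}$$

*Proof.* Choose the cells $v[s]$ independently and uniformly. Fix $j,T,T'$ with $u\ge1$, and put $\theta=b/(2u)>1$. The variables $F(v)=f(v)+g(v)$ are independent. Each is a sum of independent indicators with total mean at most $1/\theta$, so $\Pr\{F(v)\ge i\}\le\theta^{-i}/i!$. Since $\theta^\gamma\le b^\gamma\le2$,
$$\mathbb E\,\theta^{(F(v)-2+\gamma)_+}\le1+\sum_{i\ge2}\frac{\theta^{\gamma-2}}{i!}\le1+\frac2{\theta^2}.$$
The product over the $N_j$ nodes is at most $\exp(8\cdot2^ju^2/b)\le e^u$. By Markov's inequality, (1) fails with probability at most $e^u(2u/b)^{3u/2}$.

There are at most $(2ecb/u)^u$ choices of $(T,T')$. The failure probability for given $j$ and $u$ is therefore at most $(42c\sqrt{u/b})^u\le(42c^{-3/2})^u$. The sum over $u\ge1$ and at most $c$ levels is less than 1 for large $c$. □

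**Classifiers.** A weight vector has a coordinate $y_v$ for each root $v$ and a coordinate $z_C$ for each cell $C$. This uses at most $2c^2b\le d$ coordinates. For a leaf $i$, let $a_i$ be the indicator vector of its root and of the cells owned by its ancestors. The scheme is uniform over the $h_{a_i}$.

**Inputs.** A homogeneous inequality $\langle w,x\rangle\le0$ defines a malicious input $x$, which is classified correctly exactly when the inequality holds. A strict inequality $\langle w,x\rangle>0$ likewise defines a benign input. Weights of coinciding inputs are added.

The following *guards* have weight 1 each, and every $a_i$ satisfies them all. The first inequality gives the only benign input.

- (G1) $\sum_vy_v>0$. All coordinates are nonnegative. For each $s$, $\sum_vy_v\le\sum_Bz_{(J,s,B)}$.
- (G2) For each cell $C$ of level 0, $z_C\le\sum_{v\text{ owns }C}y_v$.
- (G3) For each cell $C$ of level at least 1 and each $s$, $z_C\le\sum_{v\text{ owns }C}z_{\mathrm{parent}(v)[s]}$.

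Each root $v$ carries the inequality $y_v\le0$, of weight $W'=11c/k_0$. Let $W_J=5$, and let $W_j=1100c/k_j$ for $j<J$. For each ordered pair $s\ne s'$, a node $v$ of level $j$ carries the inequality
$$z_{v[s]}\le\sum_{v'\ne v,\ v'\text{ owns }v[s]}z_{v'[s']},\tag{2}$$
of weight $W_j/(c(c-1))$.

The vector $a_i$ can violate an inequality carried by $v$ only if $v$ is an ancestor of $i$. For (2), if another ancestor of $i$ makes the left side 1, that ancestor also contributes 1 to the right side. Hence $a_i$ has cost at most
$$W'+\sum_jW_j=5+O(c^62^J/b)\le6.$$

Now let $w$ satisfy all guards. Let $T_j$ be the set of level-$j$ cells with $z_C>0$, and let $\sigma_j=|T_j|$. By (G2) and (G3), every such cell has an owner.

**Lemma C.2.** *If $\sigma_j\le k_j$, then $w$ violates inequalities (2) of level $j$ with total weight at least $W_j\sigma_j/(5c)$.*

*Proof.* Take $T=T_j$ and $T'=\emptyset$. Consider the $(c-1)\sigma_j$ pairs $(C,s')$ with $C=(j,s,B)\in T$ and $s'\ne s$. The *degree* of such a pair is the number of owners $v$ of $C$ with $v[s']\in T$. The degrees sum to $\sum_vf(v)(f(v)-1)$.

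For $2\le f\le c$ we have $f(f-1)\le(c+2)(f-2+\gamma)$, by convexity and a check of the two endpoints. By (1), the number of pairs of degree at least 2 is at most $\frac34(c+2)\sigma_j\le\frac45(c-1)\sigma_j$, where we use $c\ge46$.

For any other pair, let $v$ be the unique owner counted by its degree, or any owner if the degree is 0. Then (2) for $(v,s,s')$ has a positive left side and a zero right side. Distinct pairs give distinct triples $(v,s,s')$, so at least $(c-1)\sigma_j/5$ inequalities are violated. □

**Lemma C.3.** *If $j<J$ and $\sigma_j\le k_j/11$, then $\sigma_{j+1}\le10\sigma_j$.*

*Proof.* If $\sigma_j=0$, this follows from (G3). Otherwise, suppose the claim fails. Take $T=T_j$ and a subset $T'\subseteq T_{j+1}$ of size $10\sigma_j$. Applying (G3) to every $C\in T'$ and every $s$ gives $\sum_vf(v)g(v)\ge10c\sigma_j$.

Nodes with $f\ge c/10$ satisfy $fg\le2cf\le4c(f-2+\gamma)$. By (1) applied to $T$ alone, they contribute at most $6c\sigma_j$.

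Nodes with $f<c/10$ satisfy $fg\le\frac c5(f+g-2+\gamma)_+$. This is immediate if $fg=0$ or $f=g=1$, and in the remaining cases it follows from $g\le2(f+g-2)$. By (1), these nodes contribute at most $\frac c5\cdot\frac32\cdot11\sigma_j=3.3c\sigma_j$.

The total is at most $9.3c\sigma_j$, a contradiction. □

**Every linear classifier has cost at least 1.** This is clear if a guard is violated, so assume that none is. If $\sigma_0>k_0/11$, then (G2) forces $y_v>0$ for more than $k_0/(11c)$ roots, at a cost above 1. Otherwise, let $j$ be largest with $\sigma_j\le k_j/11$.

- If $j=J$, then $\sigma_J\ge c$ by (G1), and Lemma C.2 gives cost at least 1.
- If $j<J$, then $\sigma_{j+1}>k_j/22$. Lemma C.3 gives $\sigma_j>k_j/220$, and Lemma C.2 again gives cost at least 1.

The scheme is therefore 6-accurate.

**The success probability.** Each $a_i$ has $\sigma_J=c\le k_J$. By Lemma C.2, it has cost at least 1 on inequalities (2) of level $J$, and no other $a_{i'}$ violates those. Hence $Zm_t\ge n^{1-t}$. Since $q\le1/N_j$ on the inputs carried by level $j$,
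$$Zm_{t+1}\le W'b^{-t}+\sum_jW_jN_j^{-t}\le n^{-t}\big(5+O(c^72^{Jt}/b)\big)\le6n^{-t}.$$
Thus $\tau_t\le6/n$.

There are $O(c^3b)$ guards and $O(c^2n)$ other inputs, and the latter have total weight at most $6n$. Both the number of inputs and $Z$ are therefore $O(c^3n)$. Since $e_{\mathcal H}\ge1/Z$, the theorem follows. □

## D. PROOF OF THEOREM 4.1

Let $r(x)\le1/2$ be the probability that the scheme disagrees with its majority vote at $x$, so that $\Sigma_B=\mathbb E[r]$. Fix $\eta>0$. Apply the proof of Lemma 2.1 with the majority vote in place of $\bar h$. This yields $h^*\in\mathcal H$ that agrees with the majority on $\{r<1/(d+1)\}$, except on a set of probability at most $\eta$.

Let the attacker use $h^*$ with probability $\lambda=2/(d^2+1)$, and a classifier drawn from $\vec p$ otherwise. The latter has expected error $2r(1-r)$ at $x$.

If $r<1/(d+1)$ and $x$ is not exceptional, the attacker's expected error at $x$ is at most $\lambda r+2(1-\lambda)r=(2-\lambda)r$. If $r\ge1/(d+1)$, it is at most
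$$r(1-r)\Big(\frac\lambda r+2(1-\lambda)\Big)\le r\,\frac d{d+1}\big(2+\lambda(d-1)\big)=(2-\lambda)r.$$
Some linear classifier therefore has error at most $(2-\lambda)\Sigma_B+\eta$. Letting $\eta\to0$ proves the first claim.

For the converse, use Theorem 2.2 with $t=1$. Since $q\le1/12$, the majority vote equals $\bar h$, and $\Sigma_B=\epsilon$. A classifier $h$ disagrees with the scheme with probability
$$\epsilon+\mathbb E\big[(1-2q)\,\mathbf 1\{h\ne\bar h\}\big].$$
For $h=h_i$, this equals $2\epsilon-2m_2\ge(2-44/n)\epsilon$. For any other linear classifier it is at least $\epsilon+\frac56\cdot\frac65\epsilon=2\epsilon$. Since $n\ge c_0d^2$, the second claim follows. □

## E. PROOF OF THEOREM 5.1

Let $G_i$ be the gain of a fair coin between $h_0$ and $h_i$. For this scheme $\Sigma_A=\Delta_{0i}/2$, so $2G_i=\beta\Delta_{0i}-(1-\beta)(\epsilon_i-\epsilon_0)$. Against any $\vec p$ the attacker can use $h_0$, which gives $\Sigma_A(\vec p)\le\sum_{i\ge1}p_i\Delta_{0i}$. Hence $G(\vec p)\le2\sum_{i\ge1}p_iG_i$, and the first claim follows.

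For the example, assume $k\ge2$. Write $H_n=\sum_{i\le n}1/i$, and choose $n$ with $H_n\ge\max\{6,2H_k\}$. Set $\pi_0=0$ and $\pi_i=1/(iH_n)$ for $1\le i\le n$. Call a nonempty set $S\subseteq\{1,\dots,n\}$ *light* if $\pi(S)\le1/2$. All nonempty sets of size at most $k$ are light.

For each light $S$, include the malicious input $x_S=(\mathbf 1_S,1)\in\mathbb R^{n+1}$. Let $h_0=h_{-e_{n+1}}$, which never errs. For $i\ge1$, let $h_i=h_{e_i}$, which errs on $x_S$ exactly when $i\in S$. Give every input weight 1, and add weight to singletons until $h_1,\dots,h_n$ have a common error $\epsilon$.

Let $\omega>0$ be the smallest probability of an input. Choose $\beta>1/2$ so close to $1/2$ that
$$G^*:=(2\beta-1)\epsilon\le\frac{\beta\omega}{n+1}.$$
Under $\vec\pi$ we have $q\le1/2$ on every input, so $\Sigma_A(\vec\pi)=\epsilon$ and $G(\vec\pi)=G^*>0$.

For each light $S$, the weight vector $(2\cdot\mathbf 1_S-\mathbf 1,\ \frac12-|S|)$ gives a classifier that differs from $h_0$ on $x_S$ and on no other input. The attacker may use either this classifier or $h_0$. Consequently, for every $\vec p$ and every light $S$,
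$$G(\vec p)\le(1-p_0)G^*-(n+1)G^*\,(2p(S)-1)_+.\tag{3}$$
In particular, $G^*$ is the optimal gain.

Let $T$ be the support of $\vec p$ with 0 removed. If $T$ is empty, the gain is zero. If $1\le|T|\le k$, then $T$ is light and $p(T)=1-p_0$, so (3) gives $G(\vec p)\le G^*/2$.

It remains to treat schemes that are uniform on their support and have $m=|T|\ge3$. Let $S$ consist of the $\lfloor(m+3)/2\rfloor$ largest elements of $T$. Each of them is at least $(m-1)/2$, so
$$\pi(S)\le\frac{m+3}{(m-1)H_n}\le\frac12,$$
and $S$ is light. Moreover, $p(S)\ge|S|/(m+1)$ and $|S|\ge(m+2)/2$, so $2p(S)-1\ge1/(n+1)$. By (3), $G(\vec p)\le0$. □
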